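\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\sS}{\mathcal S}
\newcommand{\sC}{\mathcal C}
\newcommand{\conf}{\mathsf{cr}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\parent}{\mathrm{par}}
\newcommand{\Good}{\mathrm{Good}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{Group context trees with individual contexts\\ and optimal confidence radii}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the transition probabilities of $L$ independent processes over a finite alphabet from samples of length $n$. We give a computationally efficient estimator whose oracle inequality strengthens the main theorem of Belloni and Oliveira on approximate group context trees. The oracle may choose a different context for each process. With many processes the iterated logarithm disappears, so that adaptation to a common context costs only a constant factor. For every finite loss exponent the new bound is at most the earlier one, constants included.

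We also prove a lower bound for all estimators at each prescribed configuration of context lengths and counts. At polynomially small error probabilities it matches the upper bound up to a constant factor, provided that boundedly many of the contexts are longer than $L$.
\end{abstract}

\noindent{\small\emph{AMS subject classifications.} Primary 62M05, 62M09, 62G05; secondary 62C20.\\
\emph{Keywords.} Categorical time series, group context tree, oracle inequality, minimax lower bound, VLMC.}

\section{Introduction}

This paper is about estimating the transition probabilities of several finite-alphabet processes by means of \emph{context trees}, or \emph{variable length Markov chains}. In these models, which go back to Rissanen \cite{Ris}, the law of the next symbol is determined by a suffix of the past whose length may vary. Belloni and Oliveira \cite{BO} introduced the approximate group context tree (AGCT) estimator for $L$ independent processes with one tree and different transition probabilities. Their main theorem says that, with probability $1-\delta$, the estimated tree is contained in the true one and, at every past $x$ in the support,
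\begin{equation}\label{eq:BO}
\|d(p(\cdot|x),\widehat P_n(\cdot|x))\|_{L,q}\le \inf_{w\preceq x}\Big\{\frac{2c+2}{c-1}\,\|\gamma(w)\|_{L,q}+(1+2c)\,\|\conf(w)\|_{L,q'}\Big\}.
\end{equation}
Here $c>1$ is a tuning constant, the norms are power means over the processes, and $\gamma_\ell(w)$ is the bias from truncating the past of process $\ell$ at $w$. The radius $\conf_\ell(w)$ depends on the number $N_\ell(w)$ of occurrences of $w$. In their \emph{general case}, $q'=q$ and the radius has order $\sqrt{\log(nL/\delta)/N_\ell(w)}$. In their \emph{many processes} case, $L\ge 6\ln(n^2/\delta)$, $(q,q')=(1,2)$, and the order is $\sqrt{\log\log N_\ell(w)/N_\ell(w)}$. Two features limit this bound.
\begin{itemize}
\item \emph{The iterated logarithm.} No matter how many processes are observed, the radius does not reach the order $N_\ell(w)^{-1/2}$ of an ordinary sample mean.
\item \emph{One context for all.} A long context that some processes need is imposed on the others, which may rarely visit it. Estimating each process separately avoids this, but brings back the factor $\sqrt{\log n}$.
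\end{itemize}

We remove both limitations with one estimator, and we identify the optimal radius. It is governed by \emph{ranks}. Among the processes that use a given context, the one with the $s$th smallest count is charged $\sqrt{\log(eL/s)/N_\ell(w)}$. The logarithms in these charges have bounded average when there are boundedly many contexts. The term $\log(n/\delta)$ is paid once, by the whole group.

There is a large literature on the case $L=1$. Consistency of tree estimators is studied by B\"uhlmann and Wyner \cite{BW}, Csisz\'ar and Talata \cite{CT}, and Garivier and Leonardi \cite{GLeo}. Garivier and Lerasle \cite{GLer} prove oracle inequalities in Kullback loss for mixing processes. Oliveira \cite{Oli} estimates by mixtures of contexts and obtains a pastwise oracle inequality with radius of order $\sqrt{\log n/N(w)}$. Alquier and Doukhan \cite{AD} use count-based radii at a prescribed depth, also with a logarithmic factor. For two sources with some contexts in common, Galves, Garivier and Gassiat \cite{GGG} prove consistency of a joint estimator. For groups, (\ref{eq:BO}) is the best pastwise bound known to us. The iterated logarithm is familiar from sequential analysis. It is unavoidable for one optionally stopped sample \cite{KG}, and it appears once per sample in the joint inequalities of Kaufmann and Koolen \cite{KK}.

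Section \ref{sec:setting} defines the estimator. As in \cite{BO}, we prune the sample suffix tree by comparisons in the manner of Lepskii \cite{Lep}. Along each remaining branch, every process then receives its own mixture of contexts, which is found by solving a symmetric zero-sum game. Penalized antisymmetric comparisons also underlie $\rho$-estimation \cite{BBS}, and mixed equilibria of such comparisons are the maximal lotteries of social choice \cite{Fis}. The comparisons are calibrated by a joint confidence region. Its $s\log(L/s)$ shape is that of penalties for sparse means \cite{BM,ABDJ}.

Section \ref{sec:assume} states the assumptions. Section \ref{sec:main} contains the oracle inequality and the lower bound, and Section \ref{sec:example} gives an example with a polynomial gain over (\ref{eq:BO}). Section \ref{sec:discuss} treats comparisons and computation, and Section \ref{sec:conclusion} concludes. The two theorems are proved in the Appendices.

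\subsection{Notation}
The alphabet $A$ is finite, and a \emph{past} is a left-infinite string over $A$. A finite string $w$ has length $|w|$, its suffix of length $k$ is $w_{[k]}$, and $o$ is the empty string. We write $w\preceq u$ when $w$ is a suffix of $u$, and $\parent(w)=w_{[|w|-1]}$. A \emph{tree} is a nonempty set of finite strings that is closed under taking suffixes. It is \emph{complete} if each node has $0$ or $|A|$ children. For a finite tree $T$ and a past $x$, $T(x)$ is the longest suffix of $x$ in $T$. We put $[L]=\{1,\dots,L\}$ and
\[
\|v\|_{L,q}=\Big(\frac1L\sum_{\ell=1}^L|v_\ell|^q\Big)^{1/q},\qquad \|v\|_{L,\infty}=\max_\ell|v_\ell|.
\]
An expression indexed by $\ell$ inside such a norm stands for the corresponding vector.

\section{Setting for groups with individual contexts}\label{sec:setting}

We observe $X_1^n(\ell)$ for $\ell\in[L]$, where the process $X(\ell)$ has transition probabilities $p_\ell(\cdot|x)$. As in \cite{BO}, distributions on $A$ are compared by
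\[
d(\mu,\nu)=\max_{S\in\sS}|\mu(S)-\nu(S)|
\]
for a fixed nonempty family $\sS$ of subsets of $A$. Fix a loss exponent $q\in[1,\infty)$, a constant $c\ge1$ and $\delta\in(0,1)$, and set $\Lambda=\ln(n^2/\delta)$.

\subsection{The estimator}

Let $N_\ell(w)$ be the number of times $t$ with $|w|<t\le n$ and $X_{t-|w|}^{t-1}(\ell)=w$. Let $E_n$ be the tree of all $w$ with $N_\ell(w)>0$ for \emph{at least one} $\ell$. There are three steps.

\medskip\noindent\textbf{Step 1: Initialization.} \emph{Let $\hat p_\ell(\cdot|w)$ be the empirical law of $X_t(\ell)$ over the times counted by $N_\ell(w)$, or the uniform law if there are none. Attach to $w$ the confidence region $\sC(w)$ of Section \ref{sec:region}.}

\medskip
The region is a compact convex set of arrays $(z_{\ell k})$ with $\ell\in[L]$ and $0\le k\le|w|$. The entry $z_{\ell k}$ is a possible size for the sampling error of $\hat p_\ell(\cdot|w_{[k]})$.

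\medskip\noindent\textbf{Step 2: Pruning.} \emph{For $w\preceq u$ define the array
\[
\Delta(w,u)_{\ell k}=d\big(\hat p_\ell(\cdot|u_{[k\wedge|w|]}),\hat p_\ell(\cdot|u_{[k]})\big),\qquad 0\le k\le |u|.
\]
Call $v\in E_n\setminus\{o\}$ removable if $\frac12\Delta(\parent(v),u)\in\sC(u)$ for all $u\in E_n$ with $u\succeq v$. Let $\widehat T_n$ be the smallest tree that contains all nodes of $E_n$ that are not removable.}

\medskip\noindent\textbf{Step 3: Weighting.} \emph{For $w\in\widehat T_n$, let $\alpha,\beta$ range over arrays whose $L$ rows are probability vectors on $\{0,\dots,|w|\}$. Put
\begin{align*}
\pen(\alpha)&=\max_{z\in\sC(w)}\frac1L\sum_{\ell,k}\alpha_{\ell k}z_{\ell k}^q,\\
B(\alpha,\beta)&=\frac1L\sum_{\ell,i,k}\alpha_{\ell i}\beta_{\ell k}\,\mathrm{sign}(k-i)\,d\big(\hat p_\ell(\cdot|w_{[i]}),\hat p_\ell(\cdot|w_{[k]})\big)^q.
\end{align*}
Choose $\hat\alpha=\hat\alpha(w)$ such that
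\begin{equation}\label{eq:game}
\Phi(\hat\alpha,\beta):=B(\hat\alpha,\beta)+(2c)^q\{\pen(\hat\alpha)-\pen(\beta)\}\le0\quad\text{for all }\beta.
\end{equation}
For a past $x$ with $\widehat T_n(x)=w$, return $\widehat P_{n,\ell}(\cdot|x)=\sum_k\hat\alpha_{\ell k}\,\hat p_\ell(\cdot|w_{[k]})$.}

\medskip
In this game, a disagreement between two estimates counts in favor of the longer context, and each player pays for the noise it may incur. The function $\Phi$ is continuous, convex in $\alpha$ and concave in $\beta$, and $\Phi(\beta,\beta)=0$. The minimax theorem gives $\min_\alpha\max_\beta\Phi=\max_\beta\min_\alpha\Phi\le0$, so $\hat\alpha$ exists. The estimate depends on $x$ only through $\widehat T_n(x)$, so the output is a context tree model.

\subsection{Data-driven confidence regions}\label{sec:region}

The two radii of \cite{BO} are $\conf^{(i)}_\ell(w)=\sqrt{4H^{(i)}_\ell(w)/N_\ell(w)}$, where
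\begin{align*}
H^{(1)}_\ell(w)&=2\ln(2+\log_2N_\ell(w))+\ln(L|\sS|)+\Lambda&&\text{(general case)},\\
H^{(2)}_\ell(w)&=2\ln(2+\log_2N_\ell(w))+\ln|\sS|+1+\sqrt{6\Lambda/L}&&\text{(many processes)}.
\end{align*}
They decrease as the count grows, and we take them to be infinite at count zero.

\begin{definition}[Confidence region]\label{def:region}
Write $N_{\ell k}=N_\ell(w_{[k]})$. An array $z$ with entries in $[0,1]$ belongs to $\sC(w)$ if $z_{\ell k}^2\le y_{\ell k}+y'_{\ell k}+y''_{\ell k}$ for some nonnegative arrays $y,y',y''$, and the following hold for all $k\le |w|$:
\begin{itemize}
\item[\rm(C1)] $\big(\min_{\ell\in G}N_{\ell k}\big)\sum_{\ell\in G}y_{\ell k}\le15\,|G|\ln(9|\sS|L/|G|)$ for every nonempty $G\subset[L]$;
\item[\rm(C2)] $\sum_\ell N_{\ell k}\,y'_{\ell k}\le5\ln(k+2)$;
\item[\rm(C3)] $\sum_\ell\max_{i\le|w|}N_{\ell i}\,y''_{\ell i}\le\frac54\Lambda$;
\item[\rm(C4)] $z_{\ell k}\le\frac35\conf^{(1)}_\ell(w_{[k]})$ for all $\ell$;
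\item[\rm(C5)] $\|z_{\ell k}/\conf^{(2)}_\ell(w_{[k]})\|_{L,2}\le\frac35$, if $L\ge6\Lambda$ and $\min_\ell N_{\ell k}>0$.
\end{itemize}
\end{definition}

Conditions (C1)--(C3) give the new rates. They pay, respectively, for the choice of a set of processes, of a context length and of a past. The last two conditions only serve to make the numerical constants no worse than those of (\ref{eq:BO}).

\section{Assumptions}\label{sec:assume}

\begin{assumption}[Framework]\label{as:frame}
The processes $(X_t(\ell))_{t\in\mathbb Z}$, $\ell\in[L]$, are independent, $n\ge2$, and $\PP(X_t(\ell)=a\mid X^{t-1}_{-\infty}(\ell))=p_\ell(a|X^{t-1}_{-\infty}(\ell))$ almost surely for all $a\in A$ and $1\le t\le n$.
\end{assumption}

This holds under the assumptions of \cite{BO}. We do not use their conditions of stationarity, continuity and common support. Bias is measured by the same \emph{continuity rates},
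\[
\gamma_\ell(w)=\sup\{d(p_\ell(\cdot|x),p_\ell(\cdot|x')):x,x'\text{ are pasts with suffix }w\}.
\]
The true tree $T^*$ consists of $o$ and all $v\ne o$ with $\max_\ell\gamma_\ell(\parent(v))>0$. It is contained in every complete tree that is compatible with $p_1,\dots,p_L$.

\section{Finite sample analysis}\label{sec:main}

\subsection{Main result: an oracle inequality with individual contexts}

An \emph{assignment} for a past $x$ is a vector $\mathbf w=(w_1,\dots,w_L)$ of suffixes of $x$ with $N_\ell(w_\ell)\ge1$ for all $\ell$. If $u$ is the longest of them, its \emph{radius} is
\[
R_q(\mathbf w)=\max_{z\in\sC(u)}\|z_{\ell,|w_\ell|}\|_{L,q}.
\]
Processes with the same context form a \emph{class}. Order each class by increasing count $N_\ell(w_\ell)$, breaking ties arbitrarily, and let $s_\ell\ge1$ be the rank of $\ell$ in its class. Define $r\in[2,\infty]$ and $\Lambda(\mathbf w)$ by
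\[
\frac1r=\Big(\frac1q-\frac12\Big)_+,\qquad
\Lambda(\mathbf w)=\frac54\Lambda+5\sum_{v\in\{w_1,\dots,w_L\},\ |v|>L}\ln(|v|+2),
\]
where each distinct context is counted once.

\begin{theorem}[Main theorem; proven in Appendix \ref{app:main}]\label{thm:main}
Under Assumption \ref{as:frame}, there is an event of probability at least $1-\delta$ on which:
\begin{enumerate}
\item $\widehat T_n\subset T^*$.
\item For every past $x$ and every assignment $\mathbf w$ for $x$,
\begin{equation}\label{eq:oracle}
\|d(p(\cdot|x),\widehat P_n(\cdot|x))\|_{L,q}\le\frac{4c-1}{2c-1}\,\|\gamma_\ell(w_\ell)\|_{L,q}+(3+2c)\,R_q(\mathbf w).
\end{equation}
\end{enumerate}
Moreover, for every sample,
\begin{equation}\label{eq:radius}
R_q(\mathbf w)\le9\left\|\sqrt{\frac{\ln(9|\sS|L/s_\ell)}{N_\ell(w_\ell)}}\right\|_{L,q}+\frac{\sqrt{\Lambda(\mathbf w)}}{L^{1/(q\vee2)}}\,\big\|N_\ell(w_\ell)^{-1/2}\big\|_{L,r}.
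\end{equation}
\end{theorem}

The choice $c=1$ gives the constants $3$ and $5$ in (\ref{eq:oracle}). The estimator is told neither the classes nor their number. We first check that the theorem contains (\ref{eq:BO}).

\begin{corollary}[Comparison with AGCT]
For every $c>1$ and $q<\infty$, in both cases of \cite[Theorem 1]{BO}, the infimum over $\mathbf w$ of the right side of (\ref{eq:oracle}) is at most the right side of (\ref{eq:BO}).
\end{corollary}
\begin{proof}
Take all $w_\ell=w$. Then $R_q(\mathbf w)\le\frac35\|\conf(w)\|_{L,q'}$, by (C4) in the general case and by (C5) and Cauchy--Schwarz in the other. Finally, $\frac35(3+2c)\le1+2c$ and $\frac{4c-1}{2c-1}<\frac{2c+2}{c-1}$.
\end{proof}

\begin{corollary}[Many processes]\label{cor:many}
Let $q=1$ and $L\ge\Lambda$. If $\mathbf w$ has $K$ distinct contexts, of which at most one is longer than $L$, then
\begin{equation}\label{eq:many}
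R_1(\mathbf w)\le11\sqrt{\ln(25K|\sS|)}\;\big\|N_\ell(w_\ell)^{-1/2}\big\|_{L,2}.
\end{equation}
For an arbitrary assignment with lengths at most $h$, the same bound holds with the leading factor $12\sqrt{\ln(25(h+2)|\sS|)}$.
\end{corollary}
\begin{proof}
A class of size $m$ contributes at most $m\ln(eL/m)$ to $\sum_\ell\ln(L/s_\ell)$. By concavity this sum is at most $L\ln(eK)$. Cauchy--Schwarz in (\ref{eq:radius}) then gives the factor $9\sqrt{\ln(25K|\sS|)}+\sqrt{\Lambda(\mathbf w)/L}$. In the first case $\Lambda(\mathbf w)\le7\Lambda$, since observed contexts are shorter than $n$. In the second, $K\le\min(L,h+1)$ and $\Lambda(\mathbf w)/L\le\frac54+5\ln(h+2)$.
\end{proof}

With $K=1$, this is the many processes case of (\ref{eq:BO}) without the iterated logarithm, in the same norms and with no mixing condition. The second statement shows that the order $\sqrt{\log\log n/N}$ does not require any sharing of contexts when their lengths are polylogarithmic in $n$.

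\begin{remark}
\rm The right side of (\ref{eq:radius}) is nonincreasing in each count. Counts may therefore be replaced by lower bounds, such as those obtained under $\beta$-mixing in \cite{BO}. The loss $\|\cdot\|_{L,\infty}$ is covered, up to a factor $e$, by taking $q=1+\ln L$.
\end{remark}

\subsection{A matching lower bound}

Let $A=\{0,1,\mathtt a,\mathtt b,\#\}$, suppose that $\{1\}\in\sS$, and put $v_k=\mathtt a^{k-1}\mathtt b$. A \emph{profile} is a list of pairs of integers $(k_i,m_i)$, $i\in[L]$, with $k_i\ge1$, $m_i\ge\ln(L/\delta)$ and
\begin{equation}\label{eq:room}
D:=\sum_{k\in\{k_1,\dots,k_L\}}(k+1)\max\{m_i:k_i=k\}\le n/5.
\end{equation}
The pairs prescribe context lengths and counts, and (\ref{eq:room}) leaves room for these occurrences in the sample. Let $s_i$ be the rank of $m_i$ among the entries with the same $k_i$.

\begin{theorem}[Lower bound; proven in Appendix \ref{app:lower}]\label{thm:lower}
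There is an absolute constant $c_0>0$ with the following property. Let $q\in[1,\infty)$ and $\delta\le c_0$, and fix a profile. For every estimator $\widetilde P$ there are $L$ independent stationary ergodic Markov chains of finite order with a common support, and a past $x$ in that support having all $v_{k_i}$ as suffixes, such that with probability greater than $\delta$ both of the following hold.
\begin{enumerate}
\item For some permutation $\pi$ of $[L]$ and all $\ell$, $\gamma_\ell(v_{k_{\pi(\ell)}})=0$ and $N_\ell(v_{k_{\pi(\ell)}})\ge m_{\pi(\ell)}$.
\item The error satisfies
\begin{equation}\label{eq:lower}
\|d(p(\cdot|x),\widetilde P(\cdot|x))\|_{L,q}\ge c_0\left\{\left\|\sqrt{\frac{\ln(eL/s_\ell)}{m_\ell}}\right\|_{L,q}+\frac{\sqrt{\ln(1/\delta)}}{L^{1/(q\vee2)}}\,\big\|m_\ell^{-1/2}\big\|_{L,r}\right\}.
\end{equation}
\end{enumerate}
\end{theorem}

Suppose that some estimator satisfies an inequality like (\ref{eq:oracle}) at level $1-\delta$, with any constant on the bias. Suppose also that its radius is a symmetric function of the pairs (length, count) that is nonincreasing in the counts. Theorem \ref{thm:lower} shows that, at every profile, this radius is at least the right side of (\ref{eq:lower}). When $\delta\le1/n$ and boundedly many contexts are longer than $L$, we have $\Lambda(\mathbf w)=O(\ln(1/\delta))$. In that range (\ref{eq:radius}) is therefore optimal up to a constant, for all $L$ and $q$. Taking all $k_i$ equal gives the same conclusion for inequalities with a common context, such as (\ref{eq:BO}).

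The theorem also explains the two different norms in (\ref{eq:many}). Take $\delta=1/n$, $L=\lfloor n^{1/4}\rfloor$, all $k_i=1$, $m_1=\lfloor\sqrt n\rfloor$ and $m_i=\lfloor n/10\rfloor$ for $i>1$. Then $\|m_\ell^{-1/2}\|_{L,1}$ has order $n^{-1/2}$, while (\ref{eq:lower}) with $q=1$ has order $\sqrt{\log n/n}$. So $\|\cdot\|_{L,2}$ cannot be replaced by $\|\cdot\|_{L,1}$.

\section{Rates of convergence in an example}\label{sec:example}

\begin{example}[Two unknown classes]
Let $A=\{0,1,2\}$, let $d$ be total variation, and take $q=1$, $\delta=1/n$ and an even $L$ with $6\Lambda\le L\le n$. Half of the processes are stationary first order chains whose next symbol has law $(\frac14,\frac14,\frac12)$ after a $2$ and is uniform otherwise. The others are i.i.d., with mass $n^{-\vartheta}$ on $2$ and equal masses on $0$ and $1$, for a fixed $\vartheta\in(0,1)$.
\end{example}

These processes satisfy the assumptions of \cite{BO}. By the Azuma and Chernoff inequalities, with probability $1-O(1/n)$ every chain has $N_\ell(a)\ge n/5$ for all $a\in A$, and every i.i.d.\ process has $N_\ell(2)\le2n^{1-\vartheta}$. Assign the last symbol of $x$ to the chains and $o$ to the others. The bias is zero, and Corollary \ref{cor:many} gives
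\[
\sup_x\|d(p(\cdot|x),\widehat P_n(\cdot|x))\|_{L,1}=O(n^{-1/2})\quad\text{with probability }1-O(1/n).
\]
Now consider (\ref{eq:BO}) at a past ending in $2$. The root has average bias $1/12$, and every other suffix is rare for half of the processes. That bound is thus at least of order $n^{-(1-\vartheta)/2}$. Applying \cite{BO} or \cite{Oli} to each process separately gives the order $\sqrt{\log n/n}$. If instead all $L$ processes are chains of the first kind, (\ref{eq:BO}) has order $\sqrt{\log\log n/n}$ and our bound is again $O(n^{-1/2})$.

\section{Discussion and variations}\label{sec:discuss}

\subsection{Comparison with the single-process case}

For $L=1$, Theorem \ref{thm:main} improves only the constants of (\ref{eq:BO}). The gain in order comes from the group. A single process can stop visiting a context at a moment when its empirical law is unusually inaccurate, and it has about $\log n$ scales of the count at which to try. This causes the iterated logarithm. At any one scale, however, only a small fraction of $L$ independent processes can succeed. Condition (C1) records this fact.

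\subsection{Computational efficiency}

Fix $q$, $c$ and $A$. The tree $E_n$ has at most $Ln^2$ nodes. In the variables $z^2,y,y',y''$, Definition \ref{def:region} describes a polyhedron. A violated constraint (C1) can be found by sorting $y_{\ell k}$ over $\{\ell:N_{\ell k}\ge\nu\}$, for each observed count $\nu$. Hence Step 2 consists of linear feasibility problems. For $q\le2$, $\pen(\alpha)$ is the maximum of a concave function over this polyhedron, and Step 3 is a convex--concave saddle point problem. The ellipsoid method \cite{GLS} solves these problems in time polynomial in $n$, $L$ and the number of digits of precision. An additive error $\tau^q$ in (\ref{eq:game}) adds at most $\tau$ to (\ref{eq:oracle}).

For $q>2$ a variation has the same running time. Put $\theta=q/2$ and $\lambda_i=15\ln(9|\sS|L/i)$. Keep (C4), drop (C5), and replace the rest of Definition \ref{def:region} by $0\le z\le1$, $z^q\le3^\theta(y+y'+y'')$ and
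\[
\min_GN_{\ell k}^\theta\sum_Gy_{\ell k}\le\sum_{i\le|G|}\lambda_i^\theta,\qquad
\sum_\ell N_{\ell k}^\theta y'_{\ell k}\le(5\ln(k+2))^\theta,\qquad
\sum_\ell\max_kN_{\ell k}^\theta y''_{\ell k}\le(\tfrac54\Lambda)^\theta.
\]
Now $\pen$ is a linear program in $z^q$. The new region contains $\sC(w)$: raise the old arrays to the power $\theta$, noting that by (C1) the $i$th largest $y_{\ell k}$ in $G$ is at most $\lambda_i/\min_GN_{\ell k}$. It also has properties (P1) and (P2) of Appendix \ref{app:main}, so both assertions of Theorem \ref{thm:main} persist.

The bound (\ref{eq:radius}) persists up to an absolute factor. Split a class, with ordered counts $N_{(i)}$, into the sets $G_j$ of processes with count in $[2^j,2^{j+1})$. Since $|G_j|\ge i$ implies $N_{(i)}<2^{j+1}$, the sum of $y$ over the class is at most
\[
\sum_j2^{-j\theta}\sum_{i\le|G_j|}\lambda_i^\theta\le2\sum_i(2\lambda_i/N_{(i)})^\theta.
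\]
If its context has length at most $L$, the sum of $y'$ is at most $(\lambda_1/N_{(1)})^\theta$. The remaining terms of all classes together sum to at most $(\Lambda(\mathbf w)/\min_\ell N_\ell(w_\ell))^\theta$.

\section{Conclusion}\label{sec:conclusion}

A group of processes can share the cost of adaptation without sharing a context, and the ranks of the counts determine how much of that cost remains. Some questions are left open. Theorem \ref{thm:lower} does not settle the dependence on the alphabet, the cost of many contexts longer than $L$, or the dependence on $n$ when $\delta$ is not polynomially small. Its chains are periodic, so smaller radii may be possible under mixing assumptions.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Following \cite{BO}, let $\bar p_\ell(\cdot|w)$ be the average of $p_\ell(\cdot|X^{t-1}_{-\infty}(\ell))$ over the times $t$ counted by $N_\ell(w)$. If there are none, let it be $p_\ell(\cdot|x)$ for some fixed past $x\succeq w$. Since $d$ is convex in each argument,
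\begin{equation}\label{eq:bias}
d(\bar p_\ell(\cdot|v),p_\ell(\cdot|x))\le\gamma_\ell(w)\quad\text{and}\quad d(\bar p_\ell(\cdot|v),\bar p_\ell(\cdot|w))\le\gamma_\ell(w)\qquad\text{if }v,x\succeq w.
\end{equation}
Put $\epsilon_\ell(w)=d(\hat p_\ell(\cdot|w),\bar p_\ell(\cdot|w))$. The \emph{good event} is
\[
\Good=\big\{(\epsilon_\ell(w_{[k]}))_{\ell,k}\in\sC(w)\text{ for every finite string }w\big\}.
\]
The theorem is the conjunction of four lemmas, which are proved in turn.

\begin{lemma}\label{lem:contain}On $\Good$, every node of $\widehat T_n$ belongs to $T^*$.\end{lemma}
\begin{lemma}\label{lem:adapt}On $\Good$, inequality (\ref{eq:oracle}) holds for all $x$ and $\mathbf w$.\end{lemma}
\begin{lemma}\label{lem:prob}$\PP(\Good)\ge1-\delta$.\end{lemma}
\begin{lemma}\label{lem:radius}Inequality (\ref{eq:radius}) holds for every sample.\end{lemma}

The first two lemmas use only the following properties of the regions.
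\begin{itemize}
\item[(P1)] $\sC(w)$ is compact and convex and contains $0$. If $0\le z'\le z\in\sC(w)$, then $z'\in\sC(w)$.
\item[(P2)] Let $w\preceq u$. The restriction of $z\in\sC(u)$ to $k\le|w|$ is in $\sC(w)$. The extension $(z_{\ell,k\wedge|w|})_{k\le|u|}$ of $z\in\sC(w)$ is in $\sC(u)$.
\end{itemize}
Only the last claim needs comment. Extend $y,y',y''$ in the same way. As $k$ grows, the counts do not increase, while $\ln(k+2)$ and the radii $\conf^{(i)}$ do not decrease. So (C1)--(C5) are preserved. By (P2), the definition of $R_q(\mathbf w)$ may use any $u$ that has all $w_\ell$ as suffixes.

\subsection{Proof of Lemma \ref{lem:contain}}

Let $v\in E_n\setminus T^*$ and $w=\parent(v)$, so that $\gamma_\ell(w)=0$ for all $\ell$. For $u\succeq v$, (\ref{eq:bias}) gives
\[
\Delta(w,u)_{\ell k}\le\epsilon_\ell(u_{[k\wedge|w|]})+\epsilon_\ell(u_{[k]}).
\]
Both arrays on the right lie in $\sC(u)$, by $\Good$ and (P2). By (P1), $v$ is removable. Since $T^*$ is a tree, it contains $\widehat T_n$. \qed

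\subsection{Proof of Lemma \ref{lem:adapt}}

Fix $x$ and $\mathbf w$. Put $w=\widehat T_n(x)$, $R=R_q(\mathbf w)$, $\Gamma=\|\gamma_\ell(w_\ell)\|_{L,q}$ and $b=2c\ge2$. Let $u$ be the longest of $w,w_1,\dots,w_L$.

With the sample held fixed, draw $\ell$ uniformly from $[L]$, and then draw $I$ from row $\ell$ of $\hat\alpha(w)$. Write $\|\cdot\|$ for the $L^q$ norm of this experiment. Abbreviate
\[
k=|w_\ell|,\qquad k'=k\wedge|w|,\qquad Y_i=\hat p_\ell(\cdot|u_{[i]}),\qquad\epsilon_i=\epsilon_\ell(u_{[i]}),
\]
and define
\begin{align*}
U&=\|d(Y_I,Y_{k'})1_{\{I\le k'\}}\|,& \nu_U&=\|\epsilon_k1_{\{I\le k'\}}\|,& Q&=\pen(\hat\alpha)^{1/q},\\
V&=\|d(Y_I,Y_{k'})1_{\{I>k'\}}\|,& \nu_V&=\|\epsilon_k1_{\{I>k'\}}\|.
\end{align*}
On $\Good$ we have $\|\epsilon_I\|\le Q$ and $\nu_U^q+\nu_V^q\le R^q$.

\medskip\noindent\textbf{The effect of pruning.} We claim that $\|d(Y_{k'},Y_k)\|\le2R$. If $u=w$, the left side is zero. Otherwise $u\in E_n$, and the child of $w$ on the path to $u$ is not in $\widehat T_n$. That child is removable, so $\frac12\Delta(w,u)\in\sC(u)$, which gives the claim.

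\medskip\noindent\textbf{Decomposition of the error.} If $I>k'$, then $k'=k$, because $I\le|w|$. In that case (\ref{eq:bias}) gives
\[
d(Y_I,p_\ell(\cdot|x))\le\epsilon_I+\gamma_\ell(w_\ell),\qquad d(Y_I,Y_{k'})\le\epsilon_I+\gamma_\ell(w_\ell)+\epsilon_k.
\]
The second inequality yields $V\le Q+\Gamma+\nu_V$. If $I\le k'$, then
\[
d(Y_I,p_\ell(\cdot|x))\le d(Y_I,Y_{k'})+d(Y_{k'},Y_k)+\epsilon_k+\gamma_\ell(w_\ell).
\]
By the inequalities of Jensen and Minkowski,
\begin{equation}\label{eq:decomp}
\|d(p(\cdot|x),\widehat P_n(\cdot|x))\|_{L,q}\le\|d(Y_I,p_\ell(\cdot|x))\|\le\Gamma+2R+\nu_U+(U^q+Q^q)^{1/q}.
\end{equation}

\noindent\textbf{Use of the equilibrium.} Let row $\ell$ of $\beta$ be the point mass at $|w_\ell|\wedge|w|$. Then $B(\hat\alpha,\beta)=U^q-V^q$, and $\pen(\beta)\le R^q$ by (P2). So (\ref{eq:game}) gives
\[
U^q+b^qQ^q\le V^q+b^qR^q.
\]
Put $\kappa=(b/(b-1))^{1-1/q}$. Convexity of $t^q$, with weights $1/b$ and $1-1/b$, shows that $V^q\le b^{q-1}Q^q+\kappa^q(\Gamma+\nu_V)^q$. Since $b^q-b^{q-1}\ge1$, it follows that $U^q+Q^q\le\kappa^q(\Gamma+\nu_V)^q+b^qR^q$. Minkowski's inequality and $\kappa^q\le b^{q-1}$ now give
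\[
(U^q+Q^q)^{1/q}\le\kappa\Gamma+bt,\qquad\text{where }t^q=R^q+\nu_V^q/b.
\]
We have $\nu_U^q+bt^q\le(1+b)R^q$, so $\nu_U+bt\le(1+b)R$ by Jensen's inequality. Thus (\ref{eq:decomp}) is at most $(1+\kappa)\Gamma+(3+b)R$. Finally, $1+\kappa\le(4c-1)/(2c-1)$. \qed

\subsection{Proof of Lemma \ref{lem:prob}}

Put $Z_\ell(w)=\frac85N_\ell(w)\epsilon_\ell(w)^2$. A sample contains at most $n-k$ strings of length $k\ge1$ with a positive count. Hence
\begin{equation}\label{eq:count}
\sum_{|w|=k}\PP(N_\ell(w)>0)\le n,\qquad\sum_w\PP(N_\ell(w)>0)\le n^2/2.
\end{equation}
The next lemma uses the normal mixture of Robbins \cite{Rob}. The idea of retaining the factor $\PP(N_\ell(w)>0)$, so that (\ref{eq:count}) applies, is from \cite{BO}.

\begin{lemma}\label{lem:mix}
For all $\ell$, $w$ and integers $j\ge0$,
\[
\EE\big[e^{Z_\ell(w)};\,2^j\le N_\ell(w)<2^{j+1}\big]\le3|\sS|\,\PP(N_\ell(w)>0).
\]
\end{lemma}
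\begin{proof}
Fix $S\in\sS$. Write $N=N_\ell(w)$ and $M=N\{\hat p_\ell(S|w)-\bar p_\ell(S|w)\}$. Then $M$ is a sum of conditionally centered Bernoulli variables at predictable times. By Hoeffding's lemma, $\exp(\eta M-\eta^2N/8)$ is the terminal value of a supermartingale started at $1$, for each real $\eta$. It equals $1$ on $\{N=0\}$, so
\[
\EE[\exp(\eta M-\eta^2N/8);\,N>0]\le\PP(N>0).
\]
Integrate $\eta$ against the centered normal law of variance $4/m$, where $m=2^{j-2}$. The integrand becomes $\sqrt{m/(m+N)}\exp\{2M^2/(m+N)\}$. For $4m\le N<8m$, this is at least $\frac13\exp\{8M^2/(5N)\}$. Sum over $S$.
\end{proof}

We also need a deterministic way to separate a common budget from individual costs.

\begin{lemma}\label{lem:split}
Let $Z_{\ell k}\ge0$ for $\ell\in[L]$ and $k$ in a finite set. Let each $f_k$ be a nondecreasing subadditive function on subsets of $[L]$ with $f_k(\emptyset)=0$. Suppose that
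\[
\sum_k\sum_{\ell\in G_k}Z_{\ell k}\le\Theta+\sum_kf_k(G_k)
\]
for all families of disjoint sets $G_k$. Then there are $\xi_\ell\ge0$ with $\sum_\ell\xi_\ell\le2\Theta$ such that $\sum_{\ell\in G}(Z_{\ell k}-\xi_\ell)_+\le2f_k(G)$ for all $k$ and $G$.
\end{lemma}
\begin{proof}
Choose disjoint sets $G_k$ that maximize $\sum_k\{\sum_{G_k}Z_{\ell k}-2f_k(G_k)\}$. Put $\xi_\ell=Z_{\ell k}$ for $\ell\in G_k$, and $\xi_\ell=0$ if $\ell$ is in none of the sets. The maximum is nonnegative, so $\sum_kf_k(G_k)\le\frac12\sum_\ell\xi_\ell$. The hypothesis then gives $\sum_\ell\xi_\ell\le2\Theta$. Given $k$ and $G$, let $G'=\{\ell\in G:Z_{\ell k}>\xi_\ell\}$. Moving the members of $G'$ into $G_k$ changes the objective by at least $\sum_{G'}(Z_{\ell k}-\xi_\ell)-2f_k(G')$. This change cannot be positive, and $f_k(G')\le f_k(G)$.
\end{proof}

\noindent\textbf{A union bound.} Let $F(s)=2s\ln(9|\sS|L/s)$, with $F(0)=0$. This function is increasing and concave on $[0,L]$. A \emph{labeling} consists of a nonempty $G\subset[L]$ and integers $k_\ell\ge0$ and $0\le j_\ell\le\log_2n$ for $\ell\in G$. With $G_{kj}=\{\ell\in G:(k_\ell,j_\ell)=(k,j)\}$, define
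\[
\mathrm{cost}=\sum_{k\in\{k_\ell:\,\ell\in G\}}2\ln(k+2)+\sum_{k,j}F(|G_{kj}|),\qquad\mathrm{weight}=(3|\sS|)^{|G|}e^{-\mathrm{cost}}.
\]
We first bound the total weight. Since $\binom Ls\le(eL/s)^s$ and $3e\le9$,
\[
\sum_{s=1}^L\binom Ls(3|\sS|)^se^{-F(s)}\le\sum_{s=1}^L\Big(\frac s{9L}\Big)^s\le\frac1L\sum_{s\ge1}s9^{-s}\le\frac1{7L}.
\]
There are at most $2n$ possibilities for the set $\{j_\ell:\ell\in G\}$, and each has at most $L$ elements. Sum over these sets, and drop the requirement that the $G_{kj}$ be disjoint. Using $\sum_{k\ge0}(k+2)^{-2}\le0.65$, the total weight is at most
\[
2n\Big\{\prod_{k\ge0}\Big(1+\frac{(1+1/(7L))^L-1}{(k+2)^2}\Big)-1\Big\}\le2n\big\{\exp(0.65(e^{1/7}-1))-1\big\}\le\frac n4.
\]

Fix a labeling, an index $\ell_0\in G$ with the largest $k_\ell$, and a string $w$ of length $k_{\ell_0}$. Consider the event that $2^{j_\ell}\le N_\ell(w_{[k_\ell]})<2^{j_\ell+1}$ for all $\ell\in G$ and
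\[
\sum_{\ell\in G}Z_\ell(w_{[k_\ell]})>\Lambda+\mathrm{cost}.
\]
By Markov's inequality, independence and Lemma \ref{lem:mix}, its probability is at most $e^{-\Lambda}\cdot\mathrm{weight}\cdot\PP(N_{\ell_0}(w)>0)$. By (\ref{eq:count}), the union of all these events has probability at most $n^2e^{-\Lambda}/4=\delta/4$.

\medskip\noindent\textbf{Conditions (C1)--(C3).} Assume that none of these events occurs, and fix any finite $w$. Write $Z_{\ell k}=Z_\ell(w_{[k]})$ and
\[
g_k(G)=\sum_jF\big(|\{\ell\in G:2^j\le N_{\ell k}<2^{j+1}\}|\big),\qquad f_k(G)=2\ln(k+2)1_{\{G\ne\emptyset\}}+g_k(G).
\]
Both functions are nondecreasing and subadditive. Entries with $N_{\ell k}=0$ have $Z_{\ell k}=0$. So the hypothesis of Lemma \ref{lem:split} holds with $\Theta=\Lambda$. We obtain $\xi$ with $\sum_\ell\xi_\ell\le2\Lambda$ and
\[
\sum_{\ell\in G}(Z_{\ell k}-\xi_\ell)_+\le4\ln(k+2)+2g_k(G).
\]
Apply Lemma \ref{lem:split} to this inequality, for each $k$ separately. It gives $\xi'_{\ell k}\ge0$ with $\sum_\ell\xi'_{\ell k}\le8\ln(k+2)$ such that $\chi_{\ell k}=(Z_{\ell k}-\xi_\ell-\xi'_{\ell k})_+$ satisfies $\sum_G\chi_{\ell k}\le4g_k(G)$ for all $G$. Define
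\[
(y_{\ell k},y'_{\ell k},y''_{\ell k})=\frac5{8N_{\ell k}}(\chi_{\ell k},\xi'_{\ell k},\xi_\ell)
\]
when $N_{\ell k}>0$, and take $(0,1,0)$ otherwise. The three entries sum to at least $\epsilon_\ell(w_{[k]})^2$, and (C2) and (C3) hold. For (C1), let $\nu=\min_GN_{\ell k}$. We may assume that $2^i\le\nu<2^{i+1}$ for some $i\ge0$. Splitting $G$ by dyadic ranges of the count gives
\[
\nu\sum_{\ell\in G}y_{\ell k}\le\frac58\sum_{j\ge i}\min(1,2^{i+1-j})\,4F(|G|)=\frac{15}2F(|G|),
\]
which is (C1).

\medskip\noindent\textbf{Conditions (C4) and (C5).} When $N_\ell(w)>0$, put
\[
W_\ell(w)=Z_\ell(w)-\ln(3|\sS|)-2\ln(2+\log_2N_\ell(w)).
\]
We omit the argument $w$ from now on. Summing Lemma \ref{lem:mix} over $j$ gives $\EE[e^{W_\ell};N_\ell>0]\le0.65\,\PP(N_\ell>0)$. Also $(\epsilon_\ell/\conf^{(i)}_\ell)^2=\frac5{32}Z_\ell/H^{(i)}_\ell$, and $\frac5{16}<\frac9{25}$. It therefore suffices to bound $Z_\ell/H^{(1)}_\ell$ by $2$ for (C4), and the average of $Z_\ell/H^{(2)}_\ell$ by $2$ for (C5).

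By Markov's inequality and (\ref{eq:count}), outside an event of probability $\delta/2$ we have $W_\ell\le\Lambda+\ln L$ for all $\ell$ and $w$ with $N_\ell>0$. Then $Z_\ell\le H^{(1)}_\ell+\ln3\le2H^{(1)}_\ell$.

Now let $L\ge6\Lambda$. For each $w$, independence gives
\[
\PP\Big(\min_\ell N_\ell>0,\ \sum_\ell(W_\ell)_+>L\Big)\le(1.65/e)^L\,\PP(N_1>0)\le e^{-2\Lambda}\,\PP(N_1>0).
\]
The sum over $w$ is at most $\delta/8$. Since $Z_\ell\le H^{(2)}_\ell+0.1+(W_\ell)_+$ and $H^{(2)}_\ell\ge2$, outside these events the average of $Z_\ell/H^{(2)}_\ell$ is at most $1+1.1/2<2$.

The total failure probability is at most $\delta/4+\delta/2+\delta/8<\delta$. \qed

\subsection{Proof of Lemma \ref{lem:radius}}

Take $z\in\sC(u)$ with its arrays $y,y',y''$. For $k=|w_\ell|$ put $N_\ell=N_\ell(w_\ell)$ and
\[
t_\ell=y_{\ell k}+y'_{\ell k}1_{\{k\le L\}},\qquad t'_\ell=y''_{\ell k}+y'_{\ell k}1_{\{k>L\}}.
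\]
Then $z_{\ell k}\le\sqrt{t_\ell}+\sqrt{t'_\ell}$. By (C2) and (C3), $\sum_\ell N_\ell t'_\ell\le\Lambda(\mathbf w)$. H\"older's inequality for $q\le2$, and monotonicity of sequence norms for $q>2$, bound $\|\sqrt{t'_\ell}\|_{L,q}$ by the second term of (\ref{eq:radius}).

Let $G$ be a nonempty subset of one class. By (C1), (C2) and $\ln(L+2)\le F(|G|)/2$,
\[
\Big(\min_GN_\ell\Big)\sum_Gt_\ell\le20|G|\ln(9|\sS|L/|G|).
\]
Let $N_{(i)}$ be the $i$th smallest count in the class. Of the $2i-1$ members with the largest $t_\ell$, at least $i$ have rank $s_\ell\ge i$. Take $G$ to consist of $i$ of these. It follows that the $(2i-1)$th and $(2i)$th largest values of $t_\ell$, when they exist, are at most $20\ln(9|\sS|L/i)/N_{(i)}$. Raise to the power $q/2$, and sum over $i$ and over the classes. Since $2^{1/q}\sqrt{20}<9$, this bounds $\|\sqrt{t_\ell}\|_{L,q}$ by the first term of (\ref{eq:radius}). \qed

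\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

It is enough to prove the theorem for each of the two terms of (\ref{eq:lower}) separately. Order the profile lexicographically, with ranks increasing within each value of $k_i$. Put $h=\max_ik_i\le D$, $M=n-h$ and $\rho=2^{-15}$.

\subsection{A family of chains}

A \emph{trial of level $k$} is the string $v_k$ followed by a coin toss in $\{0,1\}$. The \emph{program} lists the levels $k\in\{k_1,\dots,k_L\}$ in increasing order, with $\max\{m_i:k_i=k\}$ trials at level $k$. Its length is $D$. \emph{Exit $i$} is the end of the $m_i$th trial of level $k_i$. A \emph{block} has a random label $J\in[L]\cup\{\infty\}$. It runs the program up to exit $\min(J,L)$, with independent coins, and is then filled with $\#$ to length $M>D$. We use the following laws for a block, with parameters $\eta_i\in[0,\frac14]$.

\medskip\noindent\emph{Type $i\in[L]$.} Coins of level at least $k_i$ equal $1$ with probability $\frac12+\eta_i$, and the other coins are fair. Independently of the coins, the block is \emph{regular} with probability $1-\rho^2/L$, and then $J=i$. Otherwise $J$ is uniform on $[L]$.

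\medskip\noindent\emph{Type $0$.} All coins are fair. Let $\mathcal L_i$ be the likelihood ratio of parameter $\frac12+\eta_i$ to parameter $\frac12$ for the first $m_i$ coins of level $k_i$. Put $f_i=\min(\mathcal L_i,\sqrt{L/s_i})$. On reaching a level, draw an independent uniform variable on $[0,1]$. Stop, with $J=i$, at the first exit $i$ of that level for which $\sum_{j\le i,\,k_j=k_i}\rho f_j/L$ exceeds this variable. If this never happens at any level, set $J=\infty$. Within a level, $\sum_i\rho f_i/L\le2\rho<1$. So, given the coins and given that level $k_i$ is reached, $J=i$ has probability exactly $\rho f_i/L$.

\medskip
A process of a given type is a two-sided concatenation of i.i.d.\ blocks with a uniformly random phase. It is stationary and ergodic. It is Markov of order at most $M+1$, because a block starts exactly where $\#$ is followed by another symbol. Every block pattern has positive probability under every type, so all types have the same support. Fix a past $x$ in this support that ends in $v_h$.

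The decision to stop never uses future coins. Hence, at all pasts ending in $\mathtt b$, we may take the transition law to be that of a coin. Its parameter is $\frac12+\eta_i$ if the type is $i\ge1$ and the past ends in $v_{k_i}$, and is $\frac12$ otherwise. At other pasts, take any version that depends on the last $M+1$ symbols. Then $\gamma(v_{k_i})=0$ for type $i$, and $\gamma(v_k)=0$ for all $k\ge1$ for type $0$. The value $p(1|x)$ is $\frac12+\eta_i$ for type $i$ and $\frac12$ for type $0$.

Call the block containing time $1$ block $0$. The sample lies within blocks $0,1,2$. The times $h+1,\dots,n$ meet each position of the period exactly once, and the $h$ symbols before each of them are observed. Therefore
\begin{equation}\label{eq:reach}
N_\ell(v_{k_i})\ge m_i\quad\text{if blocks }0,1,2\text{ of process }\ell\text{ all have }J\ge i.
\end{equation}
Let $\Omega$ be the event that these three blocks are regular for all processes of nonzero type. Then $\PP(\Omega^c)\le3\rho^2$.

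\subsection{The rank term}

Take $\eta_i=\frac14\sqrt{\ln(eL/s_i)/m_i}$, which is at most $\frac14$ when $\delta\le1/e$. For fair coins, $\EE\mathcal L_i=1$ and $\EE\mathcal L_i^2=(1+4\eta_i^2)^{m_i}\le(eL/s_i)^{1/4}$. The inequality $(t-a)_+\le t^2/(4a)$ then gives $\frac12\le\EE f_i\le1$. So under type $0$ we have $\PP(J=i)\le\rho/L$, and each level is reached with probability at least $1-\rho$.

Choose the types at random. Draw a uniform permutation $\sigma$ of $[L]$, and independently make each process \emph{active} with probability $\rho$. Process $\ell$ has type $\sigma(\ell)$ if it is active, and type $0$ otherwise. Given the types, the processes are independent.

\medskip\noindent\textbf{The counts.} For an active process let $\iota_\ell$ be its type. For an inactive process let $\iota_\ell$ be the minimum of $L$ and the labels of blocks $0,1,2$. For $i<L$, any given $i+1$ processes all have $\iota_\ell\le i$ with probability at most $(4\rho i/L)^{i+1}$. Indeed, $t$ given values of $\sigma$ all lie in $[i]$ with probability at most $(i/L)^t$, while an inactive process has $\iota_\ell\le i$ with probability at most $3\rho i/L$. By a union bound, outside an event of probability
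\[
3\rho^2+\sum_{i\ge1}(4e\rho)^{i+1}\le240\rho^2\le\rho/128,
\]
$\Omega$ holds and $|\{\ell:\iota_\ell\le i\}|\le i$ for every $i$.

In that case, set $\pi(\ell)=\sigma(\ell)$ for the active processes. Give the unused indices, in increasing order, to the inactive processes, in increasing order of $\iota_\ell$. The counting condition ensures that $\pi(\ell)\le\iota_\ell$. By (\ref{eq:reach}), the first assertion of the theorem holds.

\medskip\noindent\textbf{The error.} Call the phase \emph{clean} if block $1$ starts at a time in $(h,M-D+1]$. Since $n\ge5D$, this has probability at least $\frac12$. With a clean phase, the sample is a function of the phase and of block $1$ alone.

Define a measure $\mu_i$ on samples as follows: $(\rho/L)\mu_i$ is the type $0$ law of the sample, restricted to the event that the phase is clean and block $1$ has label $i$. Coins of different levels are independent, so $\mu_i$ has mass at least $\frac12(1-\rho)\frac12\ge\frac18$. With respect to fair coins and a uniform phase, $\mu_i$ is induced by a density that is at most $f_i\le\mathcal L_i$. Consequently the type $i$ law, restricted to the same event, is at least $\frac12\mu_i$.

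Let $\mathcal E_{\ell i}$ be the event that $\ell$ is the only process whose block $1$ has label $i$, and that $|\widetilde P_\ell(1|x)-p_\ell(1|x)|\ge\eta_i/2$. Condition on the types, labels and samples of the other processes. With probability at least $1-2\rho-\rho^2\ge\frac12$, none of them has type $i$, or label $i$ in block $1$. In that case process $\ell$ has type $0$ with conditional probability $1-\rho$, and type $i$ with conditional probability at least $\rho/L$. Each of these two types thus contributes a measure of at least $\rho\mu_i/(2L)$ to the law of its sample, on the event that its label is $i$. For each sample, the estimate errs by at least $\eta_i/2$ under one of the two types. Therefore
\[
\PP(\mathcal E_{\ell i})\ge\frac12\cdot\frac\rho{2L}\cdot\frac18=\frac\rho{32L}.
\]
These events are disjoint in $\ell$ for fixed $i$, and in $i$ for fixed $\ell$. Thus
\[
\Xi=\sum_{\ell,i}\eta_i^q1_{\mathcal E_{\ell i}}\Big/\sum_i\eta_i^q
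\]
lies in $[0,1]$ and has mean at least $\rho/32$, and the error in (\ref{eq:lower}) is at least $\frac12\Xi^{1/q}\|\eta\|_{L,q}$. It follows that $\PP(\Xi\ge\rho/64)\ge\rho/64$.

With probability at least $\rho/128$, then, the first assertion holds and the error is at least $\frac\rho{128}\|\eta\|_{L,q}$. Since this probability is an average over the types, the same is true for some fixed vector of types. This proves the claim for $\delta<\rho/128$.

\subsection{The confidence term}

Give process $\ell$ type $\ell$. Compare the hypothesis that all $\eta_\ell=0$ with the hypothesis
\[
\eta_\ell=\tfrac14t_\ell\sqrt{\ln(1/\delta)/m_\ell},\qquad t_\ell\ge0,\quad\sum_\ell t_\ell^2=1.
\]
Choose $t$ to attain equality in $\|t_\ell m_\ell^{-1/2}\|_{L,q}\le L^{-1/(q\vee2)}\|m_\ell^{-1/2}\|_{L,r}$. For $q<2$ this is the equality case of H\"older's inequality. For $q\ge2$, put all the weight on a smallest $m_\ell$.

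The event $\Omega$ has probability at least $\frac12$ and is independent of the coins and phases. On $\Omega$, the first assertion holds with $\pi$ the identity. Given $\Omega$, the samples are functions of the phases, of fair coins, and of $3m_\ell$ coins with parameter $\frac12+\eta_\ell$ for each $\ell$. The Kullback--Leibler divergence of the second conditional law from the first is thus at most $\sum_\ell12m_\ell\eta_\ell^2=\frac34\ln(1/\delta)$.

The Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy} gives $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for any two laws and any event $\mathcal E$. The two vectors $(p_\ell(1|x))_\ell$ are at distance $\|\eta\|_{L,q}$. So, under one of the hypotheses, $\Omega$ occurs and the error is at least $\frac12\|\eta\|_{L,q}$ with probability at least $\delta^{3/4}/8$. This exceeds $\delta$ for $\delta<2^{-12}$, which completes the proof. \qed

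\begin{thebibliography}{99}
\bibitem{ABDJ} F. Abramovich, Y. Benjamini, D. Donoho and I. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. \emph{Ann. Statist.} 34, 2006.
\bibitem{AD} P. Alquier and P. Doukhan. Empirical concentration for chains with infinite memory. arXiv:2610.32265, 2026.
\bibitem{BBS} Y. Baraud, L. Birg\'e and M. Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207, 2017.
\bibitem{BO} A. Belloni and R. I. Oliveira. Approximate group context tree. \emph{Ann. Statist.} 45, 2017. arXiv:1107.0312.
\bibitem{BM} L. Birg\'e and P. Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.} 3, 2001.
\bibitem{BW} P. B\"uhlmann and A. J. Wyner. Variable length Markov chains. \emph{Ann. Statist.} 27, 1999.
\bibitem{CT} I. Csisz\'ar and Z. Talata. Context tree estimation for not necessarily finite memory processes, via BIC and MDL. \emph{IEEE Trans. Inform. Theory} 52, 2006.
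\bibitem{Fis} P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. \emph{Rev. Econom. Stud.} 51, 1984.
\bibitem{GGG} A. Galves, A. Garivier and E. Gassiat. Joint estimation of intersecting context tree models. \emph{Scand. J. Statist.} 40, 2013.
\bibitem{GLeo} A. Garivier and F. Leonardi. Context tree selection: a unifying view. \emph{Stochastic Process. Appl.} 121, 2011.
\bibitem{GLer} A. Garivier and M. Lerasle. Oracle approach and slope heuristic in context tree estimation. arXiv:1111.2191, 2011.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{KK} E. Kaufmann and W. M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{KG} A. Kirichenko and P. Gr\"unwald. Minimax rates without the fixed sample size assumption. arXiv:2006.11170, 2020.
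\bibitem{Lep} O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1991.
\bibitem{Oli} R. I. Oliveira. Stochastic processes with random contexts: a characterization and adaptive estimators for the transition probabilities. \emph{IEEE Trans. Inform. Theory} 61, 2015.
\bibitem{Ris} J. Rissanen. A universal data compression system. \emph{IEEE Trans. Inform. Theory} 29, 1983.
\bibitem{Rob} H. Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41, 1970.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
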